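# How Much Data Does Offline Reinforcement Learning Need When Few States Are Critical?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) is expected to beat behavioral cloning (BC) on tasks whose outcome is decided at a few "critical" states. Existing sample complexity bounds do not reflect this, since they pay for every state that a good policy visits. We show that only the critical states need to be paid for, and that the learner need not know which states they are. Our algorithm is a pessimistic value iteration with one extra action, deferring to the behavior policy, that carries no count-based penalty. From $n$ episodes and in nearly linear time, it attains suboptimality $\tilde O(\sqrt{CK/n})$, where $K$ is the number of critical states and $C$ measures their coverage. The bound does not depend on the size of the state space, depends on the horizon only through a logarithm, and is optimal up to that logarithm. We use it to obtain an unbounded separation between offline RL on noisy data and every learner on clean expert data. In linear MDPs, a related algorithm replaces the feature dimension by the rank of the critical states. Finally, we show that few critical states *per trajectory* are not enough: with just one, offline RL can need exponentially many episodes where BC needs a single demonstration.

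## 1 Introduction

In many long tasks, most decisions are forgiving. A robot can cross a room in many ways, and has to be precise only at the doorway. Kumar et al. (2022) proposed this structure as a main reason to prefer offline RL over BC: rewards should let a learner spend its data on the critical states. Their formal comparison (Corollary 4.1 of their paper) assumes that every state-action pair appears in the dataset, so it applies only once the dataset is larger than the state space. The minimax theory of offline RL also pays for all states (Rashidinejad et al., 2021; Li et al., 2024). This leaves open the question behind the proposal: *can offline RL pay only for the critical states, without being told which states they are?*

The standard tools do not achieve this. Pessimism penalizes every rarely visited state, so a large and harmless room looks like a cliff. Removing the penalty makes value iteration maximize over noise at each of those states. Searching over candidate critical sets takes time exponential in their size.

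We answer the question positively for episodic MDPs. We view a policy as a *patch* of the behavior policy, which overrides it at some states and defers to it elsewhere. Our main result (Section 4.1) is a single efficient algorithm that competes with any patch, at a cost determined only by the states where that patch overrides. It gives the optimal rate for $K$ unknown critical states among infinitely many. When all states are critical, it recovers the tabular minimax rate.

We then return to the comparison with BC. When noisy data covers the critical states, the behavior policy is not needed at deployment, and the advantage over clean expert data can be unbounded (Section 4.2). The principle extends to function approximation (Section 4.3). It fails if critical states are merely rare along each trajectory, which is the condition that Kumar et al. use. In that case BC on expert data can be exponentially better (Section 4.4).

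## 2 Related Work

Pessimistic algorithms learn under single-policy concentrability (Jin et al., 2021; Rashidinejad et al., 2021), and Li et al. (2024) obtain the tabular minimax rate with no burn-in. Chen et al. (2026) survey this theory. Ren et al. (2021) exploit bounded returns to reduce the dependence on the horizon. The instance-dependent bound of Yin & Wang (2021) adapts to variances, but sums over all states visited by the optimal policy, critical or not. Rajaraman et al. (2020) and Foster et al. (2024) give the corresponding rates for BC.

*Has deferring to the behavior policy been used before?* Yes, and the idea is not ours. Ghavamzadeh et al. (2016) approximate an NP-hard robust improvement problem by treating the baseline's transitions as exact. Laroche et al. (2019) follow the baseline on rare state-action pairs. Sharma et al. (2025) plan in a semi-MDP over well-visited "decision points". Jacq et al. (2022) charge a fixed cost for overriding a default policy, and Liu et al. (2023) limit the number of overrides. Skipping states by Monte Carlo also appears in Xu et al. (2021) and Tkachuk et al. (2024). To our knowledge, none of these works competes with an unknown sparse patch at a cost independent of the remaining states. Our contribution is that guarantee, together with the proof that unpenalized deferral is statistically sound even though its value is estimated and then maximized over.

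Our analysis borrows two-fold subsampling from Li et al. (2024), the exponential backup from Howard & Matheson (1972), and the replay of logged transitions without replacement from Mandel et al. (2016). Our lower bounds hide latent structure in a large state space, as in Foster et al. (2022). Related obstacles have been found for offline RL with $Q^*$-approximation (Liu et al., 2026), value-based imitation (Viano et al., 2026), and imitation of noisy experts (Sriraman et al., 2026).

## 3 Problem Setup and Preliminaries

We consider an episodic MDP with a countable state space $\mathcal S$, a finite action set $\mathcal A$, initial distribution $\rho$, transition kernel $P$, and rewards $r(s,a)\ge0$. Every feasible trajectory ends within $H$ steps, so the transition graph on reachable states is acyclic. The usual finite-horizon MDP is the case where the state includes the time step. We write $V^\pi$, $Q^\pi$ and $J(\pi)=\mathbb E_\rho V^\pi$ for the values of a policy, and $d^\pi(s)$ for the probability that it visits $s$. We fix a deterministic optimal policy $\pi^*$.

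The learner observes $n$ independent episodes, with rewards, from a Markov behavior policy $\beta$. We let $\mu(s)=d^\beta(s)$ and $\mu(s,a)=\mu(s)\beta(a|s)$. As in Kumar et al. (2022), we assume the following throughout.

**Condition 3.1 (Bounded returns).** The total reward of every feasible trajectory is at most $1$.

Let $\bot$ denote the extra action "draw an action from $\beta$", and put $\mu(s,\bot)=\mu(s)$.

**Definition 3.1 (Patch).** A patch is a map $\pi:\mathcal S\to\mathcal A\cup\{\bot\}$. It *overrides* on the set $T_\pi=\{s:\pi(s)\ne\bot\}$. Its cost is
$$
\Gamma(\pi)=1+\sum_{s\in T_\pi}\frac{d^\pi(s)}{\mu(s,\pi(s))},
$$
with $0/0=0$. We write $\sigma_\pi^2$ for the variance of its return.

Both $\beta$ and every deterministic policy are patches. The next definition singles out the patch of interest.

**Definition 3.2 (Critical set).** A nonempty set $\mathcal C$ is a critical set with tolerance $\varepsilon$ if
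$$
V^*(s)-\sum_a\beta(a|s)Q^*(s,a)\le\varepsilon/H\qquad\text{for all }s\notin\mathcal C.
$$
We let $K=|\mathcal C|$. The patch $\pi^{\mathcal C}$ plays $\pi^*$ on $\mathcal C$ and defers elsewhere.

Kumar et al. call a state non-critical when it has many $\varepsilon/H$-good actions. Definition 3.2 asks that the behavior policy be that good on average at such states. By the performance difference lemma, $J(\pi^{\mathcal C})\ge J(\pi^*)-\varepsilon$.

**Condition 3.2 (Coverage of critical states).** For some $C\ge1$, we have $d^{\pi^{\mathcal C}}(s)\le C\mu(s,\pi^*(s))$ for all $s\in\mathcal C$.

For $\mathcal C=\mathcal S$, this is single-policy concentrability.

**Notation.** We set $\iota=\log(10n^4H^2/\delta)$, where $\delta\in(0,1)$ is the failure probability. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants.

## 4 Theoretical Comparison of BC and Offline RL with Few Critical States

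We first give the main guarantee, and then compare it with what can be learned from expert data. Pseudocode is in Appendix A and proofs are in Appendix B.

### 4.1 Performance Guarantees for Offline RL with Deferral

Algorithm 1 uses half of the data to find the frequently visited states, which we call *landmarks*. It cuts the remaining episodes into *excursions* from one landmark to the next. For each frequent choice $x=(s,a)$, with $a\in\mathcal A\cup\{\bot\}$, it keeps $m(x)\asymp n\mu(x)$ excursions that start with $x$. Let $R_i$ be their rewards and $S_i$ their endpoints. The algorithm solves
$$
\hat Q(x)=-\frac1\eta\log\Big(\frac1{m(x)}\sum_{i=1}^{m(x)}e^{-\eta(R_i+\hat V(S_i))}\Big)-b(x),\qquad \hat V(s)=\max_a\hat Q(s,a). \tag{1}
$$
An override pays a fee $b(x)\asymp\iota/(\eta\, m(x))$. Deferring pays no fee. The parameter $\eta$ is selected from the data.

**Theorem 4.1 (Performance of offline RL with deferral).** *Algorithm 1 runs in $O(nH\log n)$ arithmetic and dictionary operations, and takes only the data, $H$ and $\delta$ as input. For any patch $\pi$, with probability at least $1-\delta$, the patch $\hat\pi$ that it returns satisfies*
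$$
J(\pi)-J(\hat\pi)\;\lesssim\;\sigma_\pi\sqrt{\frac{\Gamma(\pi)\,\iota}{n}}+\frac{\Gamma(\pi)\,\iota}{n}.
$$

The usual proof of pessimism is unavailable, because $\hat V$ is not a lower bound at states that defer. Their errors are unpenalized, there may be very many of them, and the maximum in (1) chooses which errors to keep. We bound the effect of this choice by an optimal stopping problem whose rewards are the estimation errors. The exponential moments of its value are convex in the flow that enters each state. It therefore suffices to consider flows that use all or none of a state's traffic under $\beta$, and for those flows the fee pays for a union bound over the decision to stop.

Applying the theorem to $\pi^{\mathcal C}$, whose cost is at most $1+CK$, gives the following.

**Corollary 4.1 (Offline RL with few critical states).** *Under Condition 3.2, with probability at least $1-\delta$,*
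$$
J(\pi^*)-J(\hat\pi)\le\varepsilon+O\Big(\sqrt{CK\iota/n}\Big).
$$
*If the return of $\pi^{\mathcal C}$ is deterministic, for example if it always completes the task, the bound improves to $\varepsilon+O(CK\iota/n)$.*

Two extreme cases are informative. Taking $\pi=\beta$ in Theorem 4.1 shows that $\hat\pi$ loses at most $O(\sqrt{\iota/n})$ against the behavior policy. Taking $\pi=\pi^*$ in an MDP with $S$ states per step, per-step rewards in $[0,1]$ and concentrability $C^*$ gives $\sqrt{H^3SC^*\iota/n}$ after rescaling. This is the minimax rate of Li et al. (2024).

The standard contextual bandit construction (Rashidinejad et al., 2021) shows that the first bound of Corollary 4.1 is optimal up to $\iota$.

**Theorem 4.2 (Information-theoretic lower bound).** *Let $K\ge1$ and $C\ge2$. For any learner, even one that is told $\mathcal C$ and $\beta$, there is an instance with $H=2$ and $\varepsilon=0$ that satisfies Condition 3.2 and on which the expected suboptimality is at least $\frac1{20}\min\{1,\sqrt{CK/n}\}$.*

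Running $\hat\pi$ requires sampling from $\beta$. This is possible whenever the data came from a scripted or learned policy. It includes the recipe of Kumar et al. (2022), in which one clones the demonstrations, logs rollouts of the clone, and then runs offline RL.

> **Practical Observation 4.1.** The data needed to repair a policy is set by the states where it must be overridden. Uncertainty at the other states should not incur a count-based penalty.

### 4.2 Comparison Under Noisy Data

When the data comes from a human, $\beta$ is not available at deployment. The learner may then take unfamiliar routes through the non-critical states, so the data must cover the critical states that those routes reach.

**Condition 4.1 (Noisy data covers the critical states).** Outside $\mathcal C$, every action satisfies $V^*(s)-Q^*(s,a)\le\varepsilon/H$. No trajectory contains more than $k$ states of $\mathcal C$. Every policy, possibly history-dependent, visits each $s\in\mathcal C$ with probability at most $C\mu(s,\pi^*(s))$.

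No coverage of the non-critical states is required. Algorithm 1 also returns a standalone policy $\tilde\pi$. It plays the best frequent action in $\mathcal A$ where there is one, and acts arbitrarily elsewhere.

**Theorem 4.3 (Performance without the behavior policy).** *Under Condition 4.1, with probability at least $1-\delta$,*
$$
J(\pi^*)-J(\tilde\pi)\le(k+1)\varepsilon+O\Big(k\sqrt{CK\iota/n}\Big).
$$

The instances in Theorem 4.2 satisfy Condition 4.1 with $k=1$, so this rate is optimal up to $\iota$ for bounded $k$. The next result shows that noise and rewards are both needed to achieve it, and that standard pessimism does not achieve it.

**Theorem 4.4 (Offline RL on noisy data vs. learning from expert data).** *For every $n\ge64$ there is a family of MDPs with $H=3$, each with a deterministic optimal expert and a noisy behavior policy. The noisy policy satisfies Condition 4.1 with $K=k=2$, $C=11$ and $\varepsilon=0$, so on noisy data $\tilde\pi$ has suboptimality $O(\sqrt{\iota/n})$ with probability at least $1-\delta$. Each of the following has worst-case expected suboptimality at least $1/5$ on the family:*

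1. *any learner given $n$ expert episodes with rewards;*
2. *any learner given $n$ noisy episodes without rewards;*
3. *pessimistic value iteration on the empirical model of $n$ noisy episodes, with any nonnegative penalty that is at least $1$ on pairs seen at most once and below $1/4$ on pairs seen at least $n/8$ times.*

Part 1 also explains why our coverage conditions do not refer to an arbitrary optimal policy. Expert data has concentrability $1$ with respect to the expert, and is still insufficient with two critical states.

> **Practical Observation 4.2.** Noise is valuable when it exposes critical states that the expert avoids. It does not have to cover the rest of the state space.

### 4.3 Guarantees Under Function Approximation

Theorem 4.1 needs critical states to recur in the data. With function approximation, it is enough that values can be estimated at those states. In this section the MDP has layers $\mathcal S_1,\dots,\mathcal S_H$, and $\beta$ is known.

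**Condition 4.2 (Confidence bounds).** The learner has a regression procedure with the following property. Fix $h$ and $V:\mathcal S_{h+1}\to[0,1]$ such that $f=r+PV$ takes values in $[0,1]$. The procedure receives $\lfloor n/H\rfloor$ independent step-$h$ pairs drawn from $\mu$, with labels in $[0,1]$ of conditional mean $f$. It returns functions $f^-,f^+$ with values in $[0,1]$. With probability at least $1-\delta/H$, they satisfy $f^-\le f\le f^+$ on $\mathcal S_h\times\mathcal A$.

Algorithm 2 overrides only where the lower bound for some action exceeds the upper bound for deferring. Its regression labels follow the logged trajectory until the next override. Let $\omega=f^+-f^-$ and $\omega(s,\bot)=\sum_a\beta(a|s)\omega(s,a)$.

**Theorem 4.5 (Uncertainty matters only at overrides).** *Under Condition 4.2, with probability at least $1-\delta$, the output $\hat\pi$ of Algorithm 2 satisfies, for all patches $\pi$,*
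$$
J(\pi)-J(\hat\pi)\le\sum_{s\in T_\pi}d^\pi(s)\big[\omega(s,\pi(s))+\omega(s,\bot)\big].
$$

The corresponding bound of Jin et al. (2021) sums the uncertainty over all states visited by $\pi$. Here the confidence intervals may be vacuous outside $T_\pi$.

**Corollary 4.2 (Linear MDPs).** *Let $\mathcal S$ be finite, and suppose that on each layer $r+PV$ is linear in known features $\psi(s,a)\in\mathbb R^d$ for every $V$. Assume Condition 3.2 and $\sum_{s\in\mathcal C}d^{\pi^{\mathcal C}}(s)\le k$. Let*
$$
D=\sum_h\dim\operatorname{span}\{\psi(s,a):s\in\mathcal C\cap\mathcal S_h,\ a\in\mathcal A\}.
$$
*Then Algorithm 2 with least squares satisfies*
$$
\mathbb E[J(\pi^*)-J(\hat\pi)]\le\varepsilon+4\sqrt{\frac{CkDH\log(2|\mathcal S||\mathcal A|Hn)}{n}}+\frac1n .
$$

The dimension $d$ does not appear and may far exceed $n$. The learner does not know the critical subspaces.

### 4.4 When BC on Expert Data Is Preferable

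The condition of Kumar et al. (2022) bounds the number of critical states per trajectory, not their total number or rank. One might hope that this suffices when combined with the assumption that BC uses, a small policy class containing an optimal policy. It does not.

**Theorem 4.6 (One critical state per trajectory is not enough).** *Let $H$ be a multiple of $4$ and $n\le e^{H/8}/8$. For any learner there is an MDP with horizon $H+1$, two actions and uniform $\beta$ such that:*

1. *one of the two constant policies is optimal;*
2. *every trajectory contains at most one critical state, and all actions are optimal at all other states;*
3. *Condition 3.2 holds with $C=2$;*
4. *the learner's expected suboptimality is at least $1/16$.*

BC over the two constant policies solves these instances from one demonstration of the optimal constant policy. This gives a case of the reverse comparison that Kumar et al. ask about.

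> **Practical Observation 4.3.** Offline RL benefits from critical states that it can recognize, because they recur or share features. When it cannot recognize them, a clean demonstration can be worth exponentially many noisy episodes.

## 5 Discussion

The statistical cost of offline RL is governed by the states where the behavior policy has to be changed, and those states can be found at almost no statistical or computational cost. This confirms the critical-state hypothesis when critical states are few in number or low in rank, and shows that low occupancy alone is insufficient.

Our results have limits. The proof of Theorem 4.1 uses acyclicity. A discounted MDP can be truncated and unrolled in time, but this can multiply $K$ by the truncation horizon. We do not know whether the factor $k$ in Theorem 4.3 or the factor $kH$ in Corollary 4.2 is necessary. The constants are not optimized, and we have not evaluated the algorithms empirically.

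# Appendices

## A Pseudocode for Algorithms

In Algorithm 1 and its analysis (Appendices B.1 and B.3), the dataset has $2n$ episodes. This changes only constants. We prepend a root state $s_0$ whose only choice is $\bot$, with reward $0$ and next state drawn from $\rho$. Thus $\mu(s_0)=1$ and $V^\pi(s_0)=J(\pi)$. All value functions are $0$ at the end of an episode.

**Algorithm 1: Offline RL with deferral**

1. In the first $n$ episodes, let $N(s,a)$ count the visits to $(s,a)$, and let $N(s,\bot)$ count the visits to $s$. Set $\mathcal X=\{x:N(x)\ge64\iota\}$ and $m(x)=2\lfloor N(x)/8\rfloor$. A state $s$ is a landmark if $(s,\bot)\in\mathcal X$.
2. Cut the other $n$ episodes into excursions, each running from a landmark to the next landmark or to the end. For $x\in\mathcal X$, the *stack* of $x$ consists of the first $m(x)$ excursions that start with $x$. Every excursion from $s$ counts as starting with $(s,\bot)$. If $n<64\iota$ or some stack cannot be filled, return $\hat\pi\equiv\bot$ and an arbitrary $\tilde\pi$.
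3. For each $\eta\in\{2^{-j}:1\le j\le\lceil\log_2n\rceil\}$, solve (1) in reverse topological order, maximizing over choices in $\mathcal X$, with
$$b(s,\bot)=0,\qquad b(s,a)=\frac{240\,\iota}{\eta\,m(s,a)}\quad(a\in\mathcal A).$$
Call the solution $\hat Q_\eta,\hat V_\eta$. Let $\hat\pi_\eta$ be greedy at landmarks and defer elsewhere.
4. Return the patch $\hat\pi=\hat\pi_\eta$ that maximizes $\hat V_\eta(s_0)-240\iota/(\eta n)$.
5. Also return $\tilde\pi$, where $\tilde\pi(s)$ maximizes $\max_\eta\hat Q_\eta(s,a)$ over $a\in\mathcal A$ with $(s,a)\in\mathcal X$. If there is no such action, $\tilde\pi(s)$ is arbitrary.

The stacks hold $O(nH)$ excursions in total, and each is used once per value of $\eta$. This gives the stated running time.

**Algorithm 2: Deferral with function approximation**

Split the data into $H$ folds of $\lfloor n/H\rfloor$ episodes. For $h=H,\dots,1$:

1. For each episode in fold $h$, let $t>h$ be the first step with $\hat\pi(s_t)\ne\bot$. Label $(s_h,a_h)$ with $r_h+\dots+r_{t-1}+f^-(s_t,\hat\pi(s_t))$. If there is no such step, use $r_h+\dots+r_H$. Clip the label to $[0,1]$.
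2. Fit $f^-$ and $f^+$ on layer $h$.
3. For $s\in\mathcal S_h$, if $\max_af^-(s,a)>\sum_a\beta(a|s)f^+(s,a)$, let $\hat\pi(s)$ be a maximizer of $f^-(s,\cdot)$. Otherwise let $\hat\pi(s)=\bot$.

## B Proofs

### B.1 Proof of Theorem 4.1

The theorem is trivial if $n<64\iota$, so assume $n\ge64\iota$. Then $s_0$ is a landmark.

#### B.1.1 Technical Lemmas

**Lemma B.1 (Counts).** *We have $|\mathcal X|\le nH$. With probability at least $1-3nHe^{-\iota}$,*
$$
\max\{12\iota,\ n\mu(x)/10\}\le m(x)\le n\mu(x)/2\ \ \text{ for }x\in\mathcal X,\qquad n\mu(x)\le128\iota\ \ \text{ for }x\notin\mathcal X. \tag{2}
$$

*Proof.* The counts sum to at most $3nH$, which bounds $|\mathcal X|$. Each $N(x)$ is binomial with mean $\lambda=n\mu(x)$.

If $\lambda\ge8\iota$, Chernoff's bounds give $N(x)\in[\lambda/2,2\lambda]$ except with probability $2e^{-\lambda/8}\le\lambda e^{-\iota}$. If $\lambda<8\iota$, then
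$$\mathbb P(N(x)\ge64\iota)\le\big(e\lambda/(64\iota)\big)^{64\iota}\le\lambda e^{-\iota}.$$
Since $\sum_x\mu(x)\le3H$, these failure probabilities sum to at most $3nHe^{-\iota}$. Outside the failure events, (2) follows from $N(x)/5\le m(x)\le N(x)/4$ on $\mathcal X$. ∎

From now on we condition on a first half of the data that satisfies (2).

**Independent tapes.** Give each landmark $s$ an infinite tape of independent $\beta$-excursions from $s$, with different tapes independent. By the Markov property, we may generate the second half of the data by reading the next unread excursion whenever an episode reaches a landmark.

Define the stacks directly from the tapes. They agree with the algorithm's stacks unless some $x\in\mathcal X$ is visited fewer than $m(x)\le n\mu(x)/2$ times. By Chernoff's bound, this has probability at most $nHe^{-\iota}$. We analyze the tape version. In it, each stack is an i.i.d. sample, and stacks at different landmarks are independent.

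Order the landmarks $s_0,\dots,s_L$ so that every trajectory visits them in increasing order. Write $\mathbb E_x$ for the expectation over a fresh excursion $(R,S')$ that starts with $x$, and $P_x$ for the law of its endpoint, restricted to landmarks. The value $\hat V(s_i)$ depends only on tapes $i,\dots,L$.

Let $B(s)\le1$ be the supremum of the total reward over feasible trajectories from $s$. The first term in (1) lies between the smallest and largest of the numbers $R_i+\hat V(S_i)$, and deferring has no fee. By induction, $0\le\hat V\le B$. Hence $R+\hat V(S')\in[0,1]$ for every feasible excursion.

**Lemma B.2 (One backup).** *Let $Y_1,\dots,Y_m$ be i.i.d. in $[0,1]$ with mean $y$, where $m$ is even. Let $0<\eta\le1/2$ and $\hat y=-\eta^{-1}\log(\frac1m\sum_ie^{-\eta Y_i})$. Then $\mathbb E\,e^{t(\hat y-y)}\le1$ for $0\le t\le\eta m/24$.*

*Proof.* Let $v=\operatorname{Var}(Y_1)$ and
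$$
Z=-\frac1\eta\log\frac{e^{-\eta Y_1}+e^{-\eta Y_2}}2-y=\frac{Y_1+Y_2}2-y-\frac1\eta\log\cosh\frac{\eta(Y_1-Y_2)}2 .
$$
By convexity of $-\log$, the difference $\hat y-y$ is at most the average of the $m/2$ independent copies of $Z$ formed from consecutive pairs.

Since $\log\cosh z\ge z^2/3$ for $|z|\le1/4$, we have $\mathbb EZ\le-\eta v/6$. Since $Z$ lies between $Y_1-y$ and $Y_2-y$, we have $|Z|\le1$ and $\mathbb EZ^2\le2v$. For $\lambda=2t/m\le\eta/12$,
$$
\mathbb Ee^{\lambda Z}\le1+\lambda\mathbb EZ+\lambda^2\mathbb EZ^2\le1-\lambda\eta v/6+2\lambda^2v\le1 .
$$
Multiplying over the pairs proves the claim. ∎

#### B.1.2 Pessimism Guarantee

**Lemma B.3 (Pessimism at overrides and at the root).** *With probability at least $1-3n^2He^{-\iota}$, for every $\eta$ in the grid,*
$$
\hat V_\eta(s_0)-\frac{240\iota}{\eta n}\le J(\hat\pi_\eta),\qquad \hat Q_\eta(s,a)\le Q^{\hat\pi_\eta}(s,a)\ \ \text{ for all }(s,a)\in\mathcal X\text{ with }a\ne\bot .
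$$

*Proof.* Fix $\eta$, drop it from the notation, and let $\tau=\eta n/240$. Define the error of the backup at $x$ by
$$
\xi(x)=\hat Q(x)+b(x)-\mathbb E_x[R+\hat V(S')],
$$
where $\hat V$ is held fixed in the expectation. By (2), $\tau\mu(x)\le\eta m(x)/24$. So for a choice $x\in\mathcal X$ at $s_i$, Lemma B.2 gives
$$
\mathbb E\big[e^{\tau\mu(x)\xi(x)}\,\big|\,\text{tapes }i+1,\dots,L\big]\le1. \tag{3}
$$

*Step 1: a stopping problem in the errors.* Define, by backward recursion over the landmarks,
$$
u(s)=\max\Big\{-\frac{\iota}{\tau\mu(s)},\ \ \xi(s,\bot)+P_{s,\bot}u\Big\}.
$$
Then $u(s_i)$ depends only on tapes $i,\dots,L$.

For $j\ge i$, let $\mu_i(s_j)$ be the probability under $\beta$ that $s_j$ is the first visited landmark with index at least $i$. Then $\mu_i(s_i)=\mu(s_i)$, and
$$
\mu_{i+1}(s_j)=\mu_i(s_j)+\mu(s_i)P_{s_i,\bot}(s_j)\qquad(j>i). \tag{4}
$$
Let
$$
\Psi_i=\sup_{0\le\nu\le\mu_i}\mathbb E\,e^{\tau\langle\nu,u\rangle},\qquad\Psi_{L+1}=1,
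$$
where $\nu$ ranges over deterministic vectors on $\{s_i,\dots,s_L\}$. We claim that $\Psi_i\le(1+e^{-\iota})\Psi_{i+1}$.

The expectation is convex in $\nu(s_i)$, so it suffices to consider $\nu(s_i)\in\{0,\mu(s_i)\}$. Let $\nu'$ be the restriction of $\nu$ to the later landmarks, and let $\nu''=\nu'+\mu(s_i)P_{s_i,\bot}$. By (4), both lie between $0$ and $\mu_{i+1}$.

If $\nu(s_i)=0$, the expectation is at most $\Psi_{i+1}$. If $\nu(s_i)=\mu(s_i)$, bounding the maximum of two exponentials by their sum gives
$$
e^{\tau\langle\nu,u\rangle}\le e^{-\iota}e^{\tau\langle\nu',u\rangle}+e^{\tau\mu(s_i)\xi(s_i,\bot)}\,e^{\tau\langle\nu'',u\rangle}.
$$
The last factor depends only on later tapes. Taking expectations and using (3) proves the claim. Since $L+1\le nH\le e^\iota$, we conclude that $\Psi_i\le e$ for all $i$.

*Step 2: a bound for each choice.* Let $x\in\mathcal X$ be a choice at $s_i$. Because $P_{s,\bot}=\sum_a\beta(a|s)P_{s,a}$, we have
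$$\mu(x)P_x\le\mu(s_i)P_{s_i,\bot}\le\mu_{i+1}.$$
By (3) and Step 1, $\mathbb E\exp\{\tau\mu(x)(\xi(x)+P_xu)\}\le e$. Markov's inequality shows that
$$
\xi(x)+P_xu\le\frac{\iota}{\tau\mu(x)} \tag{5}
$$
except with probability $e^{1-\iota}$. There are at most $nH$ choices and $n$ values of $\eta$. Hence (5) holds for all of them with the stated probability.

*Step 3: induction.* On this event we show that $\hat V-V^{\hat\pi}\le u$ at every landmark. Suppose this holds at the landmarks after $s$. The patch $\hat\pi$ defers between landmarks, so every choice $x\in\mathcal X$ at $s$ satisfies
$$
\hat Q(x)-Q^{\hat\pi}(x)=\xi(x)-b(x)+P_x(\hat V-V^{\hat\pi})\le\xi(x)+P_xu-b(x). \tag{6}
$$
For $x=(s,\bot)$, the right side is at most $u(s)$ by definition.

For an override, (2) gives $b(x)\ge2\iota/(\tau\mu(x))$. By (5), the right side of (6) is then at most
$$-\frac{\iota}{\tau\mu(x)}\le-\frac{\iota}{\tau\mu(s)}\le u(s).$$
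Taking $x=(s,\hat\pi(s))$ completes the induction. The bound for overrides is negative, which proves the second assertion. The first follows from (5) and (6) at $x=(s_0,\bot)$. ∎

#### B.1.3 Value of a Fixed Patch

Fix a patch $\pi$. For $x_0\in\mathcal X$, consider an episode that starts with $x_0$ and then follows $\pi$. Let $G$ be its return and $\sigma_{x_0}^2=\operatorname{Var}G$. Let $d(s|x_0)$ be the probability that it visits $s$ after its first state, and put
$$
\Gamma_{x_0}=\frac1{\mu(x_0)}+\sum_{s\in T_\pi}\frac{d(s|x_0)}{\mu(s,\pi(s))}.
$$
At the root, $\sigma_{x_0}=\sigma_\pi$ and $\Gamma_{x_0}=\Gamma(\pi)$.

**Lemma B.4.** *With probability at least $1-2n^4H^2e^{-\iota}$, for all $x_0\in\mathcal X$ and all $\eta$ in the grid,*
$$
Q^\pi(x_0)-\hat Q_\eta(x_0)\lesssim\eta\sigma_{x_0}^2+\frac{\Gamma_{x_0}\iota}{\eta n}.
$$

*Proof.* Fix $x_0$ and $\eta$. Write $\Gamma=\Gamma_{x_0}$, $q=Q^\pi(x_0)$ and $g=\Gamma\iota/(\eta n)$. By (2), $\hat Q(x_0)\ge-b(x_0)\ge-2400g$. The claim is therefore trivial unless $g<1/2400$, which we now assume. In particular, $b(x_0)<1$.

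*Step 1: the cost controls all visits.* We claim that
$$
d(s|x_0)\le\Gamma\mu(s,\pi(s))\qquad\text{for every }s. \tag{7}
$$
For $s\in T_\pi$, this follows from the definition of $\Gamma$. For other $s$, decompose the visit according to the last override $x$ before $s$, taking $x=x_0$ if there is none. The probability of reaching $s$ from $x$ without a further override is at most the probability of reaching it under $\beta$, which is at most $\mu(s)/\mu(x)$. Multiplying by the probability of $x$ and summing gives (7).

*Step 2: runs.* Set $b(x)=\infty$ for overrides outside $\mathcal X$. Let $\Phi$ be the total fee along the episode, including $b(x_0)$, and let $\phi=\mathbb E\min\{1,\Phi\}$. By (2), every override satisfies $\min\{1,b(x)\}\le2400\iota/(\eta n\mu(x))$. Hence $\phi\le2400g$.

A *run* takes an excursion from $x_0$, and then an excursion from $(s,\pi(s))$ at each landmark $s$ that it reaches, paying the corresponding fees. It stops at the end of the episode. It also stops on arrival at a landmark in either of two cases:

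- the last excursion had a state of $T_\pi$ in its interior;
- the next fee would bring the total above $1$.

The score $X\in[-1,1]$ of a run is its total reward minus the fees paid.

A *true run* uses fresh excursions. It can be coupled with the episode above so that the two agree at every landmark where the run takes an excursion, and $X=G-\Phi$ whenever $\Phi\le1$. Thus $|X-G|\le2\min\{1,\Phi\}$, and
$$
\mathbb E[q-X]\le2\phi,\qquad v:=\mathbb E(X-q)^2\le2\sigma_{x_0}^2+8\phi .
$$

An *empirical run* draws each excursion uniformly from its stack. Write $\hat{\mathbb E}$ for the expectation over such a run, given the tapes. Let $X_j$ and $S_j$ be the score and the position after $j\ge1$ excursions. By (1) and $\hat V(s)\ge\hat Q(s,\pi(s))$, the process $\exp\{-\eta(X_j+\hat V(S_j))\}$ is a submartingale, and its first term has mean $e^{-\eta\hat Q(x_0)}$. Since $\hat V\ge0$, we get $e^{-\eta\hat Q(x_0)}\le\hat{\mathbb E}e^{-\eta X}$.

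Put $F=(e^{-\eta(X-q)}-1)/\eta$. Using $\log(1+z)\le z$,
$$
q-\hat Q(x_0)\le\hat{\mathbb E}F. \tag{8}
$$
Because $|\eta(X-q)|\le1$, we have $|F|\le2|X-q|\le4$ and $F\le q-X+\eta(X-q)^2$. For a true run, therefore, $\mathbb EF\le2\phi+\eta v$ and $\mathbb EF^2\le4v$.

*Step 3: replay.* Let $p=\lfloor n/(80\Gamma)\rfloor$, which is at least $n/(160\Gamma)$ by our assumption on $g$. Simulate $p$ runs together, processing the landmarks in order. If at most $m(x)$ runs need an excursion from $x$, give them distinct entries of its stack through a uniformly random injection. Otherwise declare an *overflow* and give them fresh excursions.

The runs arriving at a landmark are independent of its tape. So when we average over the tapes, the simulation produces $p$ independent true runs. By (7), the number that need $x$ is binomial with mean at most $p\Gamma\mu(x)\le m(x)/8$. This bound also holds for $x_0$, since $\Gamma\mu(x_0)\ge1$. An overflow at $x$ thus has probability at most $(e/8)^{m(x)}\le e^{-\iota}$.

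By Bernstein's inequality, except with probability $e^{-\iota}$, the average $\bar F$ over the $p$ runs satisfies
$$
\bar F\le\mathbb EF+\sqrt{\frac{8v\iota}p}+\frac{16\iota}{3p}\le t:=2\phi+2\eta v+\frac{5\iota}{\eta p}.
$$
Let $\mathcal B$ be the event that there is an overflow or $\bar F>t$. Then $\mathbb P(\mathcal B)\le2nHe^{-\iota}$. By Markov's inequality, $\mathbb P(\mathcal B\mid\text{tapes})\le1/n$ except with probability $2n^2He^{-\iota}$.

Now condition on the tapes. Until an overflow occurs, each simulated run receives an entry of each stack that is uniform given the past of the simulation. Make a copy of each run that switches to independent uniform draws from the stacks at the first overflow. Every copy is an empirical run, and outside $\mathcal B$ all copies equal the simulated runs. Averaging over the copies and using $F\le4$ and $t\ge0$,
$$
\hat{\mathbb E}F\le t+4\,\mathbb P(\mathcal B\mid\text{tapes})\le t+4/n\lesssim\eta\sigma_{x_0}^2+g .
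$$
Combine this with (8), and take a union bound over the at most $n^2H$ pairs $(x_0,\eta)$. ∎

#### B.1.4 Completing the Proof

The failure probabilities above sum to at most $9n^4H^2e^{-\iota}\le\delta$. Outside those events, Lemmas B.3 and B.4 and the selection rule give, for every $\eta$ in the grid,
$$
J(\hat\pi)\ge\hat V_\eta(s_0)-\frac{240\iota}{\eta n}\ge J(\pi)-O\Big(\eta\sigma_\pi^2+\frac{\Gamma(\pi)\iota}{\eta n}\Big).
$$
Let $\eta^*=\sqrt{\Gamma(\pi)\iota/n}\,/\sigma_\pi$, which is at least $1/n$. If $\eta^*\le1/2$, choose a grid point within a factor of $2$ of it. Otherwise $\sigma_\pi^2\le4\Gamma(\pi)\iota/n$, and we choose $\eta=1/2$. In both cases the theorem follows. ∎

### B.2 Proof of Theorem 4.2

The initial state is uniform on $K$ states, each with a hidden label $z_s\in\{1,2\}$. The behavior policy plays actions $1$ and $2$ with probability $1/C$ each, and action $0$ otherwise. Action $a\in\{1,2\}$ leads to a final state with reward $1$ with probability $\frac12+\Delta\mathbb I\{a=z_s\}$, and otherwise to a final state with reward $0$. Action $0$ always leads to the latter. Conditions 3.2 and 4.1 hold with $\mathcal C$ the set of initial states.

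Take $\Delta=\frac15\min\{1,\sqrt{CK/n}\}$. Changing one label changes the law of the data by at most $10n\Delta^2/(CK)\le2/5$ in KL divergence. By Pinsker's inequality, the change in total variation is less than $1/2$. Under uniformly random labels, the learner therefore fails to play $z_s$ with probability at least $1/4$ at each state. Its expected suboptimality is at least $\Delta/4$. ∎

### B.3 Proof of Theorem 4.3

Work on the event of Appendix B.1 for the patch $\pi^{\mathcal C}$. For $s\in\mathcal C$, let $x_s=(s,\pi^*(s))$, and define $\Gamma_{x_s}$ as in Appendix B.1.3. We claim that for every $\eta$ in the grid,
$$
V^*(s)-Q^*(s,\tilde\pi(s))\le\varepsilon+O\Big(\eta+\frac{\Gamma_{x_s}\iota}{\eta n}\Big). \tag{9}
$$
If $x_s\notin\mathcal X$, then (2) gives $\Gamma_{x_s}\iota/n\ge1/128$, and (9) is trivial. Otherwise, Lemma B.3 and the definition of $\tilde\pi$ give
$$
Q^*(s,\tilde\pi(s))\ge\max_{\eta'}\hat Q_{\eta'}(s,\tilde\pi(s))\ge\hat Q_\eta(x_s).
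$$
Then (9) follows from Lemma B.4 and $Q^{\pi^{\mathcal C}}(x_s)\ge V^*(s)-\varepsilon$.

For $j\le k$, let $\pi_j$ follow $\tilde\pi$ until it reaches its $j$-th critical state, and follow $\pi^{\mathcal C}$ from that state on. Splitting the critical visits of $\tilde\pi$ by their index $j$ and using Condition 4.1,
$$
\sum_{s\in\mathcal C}d^{\tilde\pi}(s)\Gamma_{x_s}\le\sum_{j=1}^k\sum_{s'\in\mathcal C}\frac{d^{\pi_j}(s')}{\mu(x_{s'})}\le kCK .
$$
By the performance difference lemma,
$$J(\pi^*)-J(\tilde\pi)=\sum_sd^{\tilde\pi}(s)\big[V^*(s)-Q^*(s,\tilde\pi(s))\big].$$
The non-critical states contribute at most $\varepsilon$. By (9), the critical states contribute at most $k\varepsilon+O(k\eta+kCK\iota/(\eta n))$. Choose $\eta$ within a factor of $2$ of $\sqrt{CK\iota/n}$. If that quantity exceeds $1/2$, the theorem is trivial. ∎

### B.4 Proof of Theorem 4.4

The MDP has three stages.

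- At the initial *fork*, the action "exit" ends the episode with reward $1/2$. The action "enter" leads to a uniformly random one of $16n$ *hall* states.
- Each hall state $s$ has a hidden bit $z_s$. Action $z_s$ leads to a *safe* state, and the other action leads to a *door*.
- At the safe state, both actions end the episode with reward $1$. At the door, a hidden action $\theta$ ends it with reward $1$, and the other action ends it with reward $0$.

Both actions are optimal in the hall, so $\mathcal C$ consists of the fork and the door. The expert enters and plays $z_s$. The noisy policy agrees with the expert with probability $3/4$ at the fork and in the hall, and is uniform at the door. Then $\mu(\text{door},\theta)=3/32$, so Condition 4.1 holds with $C=11$.

*Parts 1 and 2.* Draw $\theta$ and all the $z_s$ uniformly. The expert never visits the door, and reward-free noisy data does not depend on $\theta$. In both cases, given the data, $\theta$ and the bits of the unseen hall states remain independent and uniform.

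A policy that enters reaches an unseen hall state with probability at least $15/16$. It then goes to the door with probability $1/2$, and fails there with probability $1/2$. Entering therefore loses at least $15/64>1/5$ in expectation, and exiting loses $1/2$.

*Part 3.* A hall state seen once has estimated value at most $0$, and every state has estimated value at most $1$. So the estimated value of entering is at most the fraction of entering episodes whose hall state is repeated in the data. This fraction has mean at most $1/16$, so it is at most $1/4$ with probability at least $3/4$.

The exit is seen at least $n/8$ times with probability at least $1-e^{-n/32}\ge0.86$, and its estimated value then exceeds $1/4$. The algorithm thus exits with probability at least $0.6$, and loses at least $0.3$ in expectation. ∎

### B.5 Proofs of Theorem 4.5 and Corollary 4.2

**Proof of Theorem 4.5.** Define $U$ and $f$ backward through the layers by $f=r+PU$, $f(s,\bot)=\sum_a\beta(a|s)f(s,a)$, and
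$$
U(s)=\begin{cases}f^-(s,\hat\pi(s))&\text{if }\hat\pi(s)\ne\bot,\\ f(s,\bot)&\text{if }\hat\pi(s)=\bot.\end{cases}
$$
The algorithm never needs to compute $U$ at states that defer.

Suppose that $0\le U\le V^{\hat\pi}$ on the layers after $h$, and condition on their folds. By Condition 3.1, the labels at layer $h$ lie in $[0,1]$ before clipping. By the Markov property, their conditional mean is $f$, and $0\le f\le Q^{\hat\pi}\le1$. Condition 4.2 then gives $f^-\le f\le f^+$ on layer $h$, except with probability $\delta/H$. This implies $0\le U\le V^{\hat\pi}$ on layer $h$. By induction, these inequalities hold on all layers with probability at least $1-\delta$.

On that event, for all $s$ and $a\in\mathcal A$,
$$
f(s,\bot)-U(s)\le0,\qquad f(s,a)-U(s)\le\omega(s,a)+\omega(s,\bot). \tag{10}
$$
To see this, write $f^+(s,\bot)=\sum_a\beta(a|s)f^+(s,a)$. If $\hat\pi$ overrides at $s$, then $U(s)>f^+(s,\bot)\ge f(s,\bot)$, and $U(s)\ge f^-(s,a)\ge f(s,a)-\omega(s,a)$. If it defers, then $U(s)=f(s,\bot)$ and
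$$
f(s,a)-\omega(s,a)\le f^-(s,a)\le f^+(s,\bot)\le U(s)+\omega(s,\bot).
$$

Finally, telescoping along an episode of $\pi$ gives
$$
J(\pi)-J(\hat\pi)\le J(\pi)-\mathbb E_\rho U=\sum_sd^\pi(s)\big[f(s,\pi(s))-U(s)\big].
$$
The theorem follows from (10). ∎

**Proof of Corollary 4.2.** Let $\iota'=\log(2|\mathcal S||\mathcal A|Hn)$ and $n'=\lfloor n/H\rfloor$. On layer $h$, let $\Lambda=\sum_i\psi_i\psi_i^\top$ be the Gram matrix of the fold. Put $\ell(x)=\psi(x)^\top\Lambda^\dagger\psi(x)$ if $\psi(x)$ is in the range of $\Lambda$, and $\ell(x)=\infty$ otherwise.

When $\ell(x)$ is finite, the least-squares error at $x$ is, given the design, a weighted sum of independent centered labels. The squared weights sum to $\ell(x)$. By Hoeffding's inequality, intervals of radius $\sqrt{\iota'\ell(x)/2}$, clipped to $[0,1]$, satisfy Condition 4.2 with $\delta=1/n$. Thus
$$
\omega^2\le\min\{1,2\iota'\ell\}\le4\iota'\frac{\ell}{1+\ell},
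$$
where the fraction equals $1$ if $\ell=\infty$.

Append an independent step-$h$ pair $x$, drawn from $\mu$, to the design. Its diagonal entry in the hat matrix of the enlarged design is $\ell(x)/(1+\ell(x))$. Consider the principal submatrix indexed by the rows whose state is critical. Its eigenvalues lie in $[0,1]$, and its rank is at most $D_h$, the $h$-th term of $D$. So its trace is at most $D_h$. By exchangeability of the $n'+1$ rows,
$$
\mathbb E\sum_{s\in\mathcal C}\sum_{a\in\mathcal A}\mu(s,a)\,\omega(s,a)^2\le\frac{4\iota'D}{n'+1}\le\frac{4\iota'DH}n .
$$

For $s\in\mathcal C$, Condition 3.2 gives both $d^{\pi^{\mathcal C}}(s)\le C\mu(s,\pi^*(s))$ and $d^{\pi^{\mathcal C}}(s)\beta(a|s)\le C\mu(s,a)$. By Cauchy–Schwarz, each of the two sums in Theorem 4.5 has expectation at most $\sqrt{4Ck\iota'DH/n}$. The failure event contributes at most $1/n$, and replacing $\pi^{\mathcal C}$ by $\pi^*$ contributes at most $\varepsilon$. ∎

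### B.6 Proof of Theorem 4.6

**Construction.** Let $z\in\{0,1\}$ be hidden, and call an action *wrong* if it differs from $z$. Each episode begins by drawing a time $t^*$ uniformly from $\{1,\dots,H\}$. The latent state records the current step, $t^*$, the number of wrong actions so far, and a failure flag.

A state is critical if the step equals $t^*$ and fewer than $H/4$ wrong actions have been taken. A wrong action at a critical state sets the flag. At step $H+1$, the reward is $1$ if the flag is not set. All other rewards are $0$.

Each latent state has $M$ copies, and every transition, including the initial draw, picks a uniformly random copy. In each layer, the states receive observed names through a uniformly random injection into a fixed set.

Always playing $z$ is optimal, and $V^*$ is the indicator that the flag is not set. This proves parts 1 and 2. No critical state precedes another, so $d^{\pi^{\mathcal C}}(s)=\mu(s)=2\mu(s,z)$ on $\mathcal C$. This proves part 3.

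**Removing the names.** Consider the $n$ logged episodes and one test episode, and assign each state its name when it is first visited. Unless a state is visited twice, the names are drawn uniformly without replacement, regardless of the latent states. The experiment is therefore within total variation $(H+1)(n+1)^2/M$ of an ideal one, in which the names are independent and uniform. Choose $M$ so that this distance is at most $1/32$.

**The ideal experiment.** Let $W_z$ be the number of actions among the first $H$ that differ from $z$. The actions are independent of $t^*$. The episode fails exactly when $t^*$ is the time of one of the first $H/4$ wrong actions. Given the actions, the failure probability is thus
$$
\min\{W_z,\ H/4\}/H .
$$
Under $\beta$, Hoeffding's inequality shows that both $W_0$ and $W_1$ are at least $H/4$, except with probability $2e^{-H/8}$. In that case the failure probability is $1/4$ for either value of $z$. Hence the laws of the dataset under $z=0$ and $z=1$ differ by at most $2ne^{-H/8}\le1/4$ in total variation.

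For any fixed output policy, even a history-dependent one, the law of its first $H$ actions does not depend on $z$. Since $W_0+W_1=H$, its suboptimalities under the two values of $z$ sum to at least $1/4$. The learner's average suboptimality in the ideal experiment is therefore at least $\frac12\cdot\frac34\cdot\frac14=\frac3{32}$.

In the real experiment it is at least $\frac3{32}-\frac1{32}=\frac1{16}$. Some choice of $z$ and of the names attains this bound, which proves part 4. ∎
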